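# Semiparametric additive regression with high dimensional parametric components: optimal rates and the exact dimension threshold

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the additive partial smoothing spline in a model with a fixed number of nonparametric components of Sobolev order $m$ and $p$ unrestricted linear coefficients. We assume that the errors have bounded conditional variance and that the additive projection of the linear covariates is smooth. The residual from this projection must have leverage at most $R=O(p)$, as holds for bounded covariates with a well-conditioned residual covariance. Whenever $n/R-\log p\to\infty$, the spline attains the rate $\sqrt{p/n}$ for the coefficients and $n^{-m/(2m+1)}$ for every component. For $R=\kappa p$ with $\kappa>1$ fixed, this condition is necessary for any estimator to be uniformly consistent over such designs. In that case the minimax risk for a component, under truncated squared loss, is of order $n^{-2m/(2m+1)}+\min(1,pe^{-n/R})$. If moreover $n/R-\log p\to s$, the minimax probability of failure tends to $1-\exp(-e^{-s})$. The spline attains both.

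KEY WORDS: Additive models; Coupon collector; Diverging dimension; Minimax risk; Partial smoothing splines.

Short Title: Dimension threshold for partial splines

## 1 Introduction

Regression studies often combine a few nonlinear effects with a long list of linear covariates. The partial smoothing spline is a standard fit for such data, and it supplies initial values and weights for variable selection. It is therefore useful to know how many linear covariates it can accommodate.

Heckman (1986) treated one nonparametric component and fixed $p$. Du, Cheng and Liang (2012), hereafter DCL, allowed several additive components and $p=o(n^{1/2})$. Their Proposition 2.1 gives the rate $\sqrt{p/n}$ for the coefficients and
$$\sqrt{p/n}\ \vee\ n^{-m/(2m+1)}p^2 \tag{1.1}$$
for each component. For cubic splines, (1.1) tends to zero only when $p=o(n^{1/5})$. Xie and Huang (2009) and Cheng, Zhang and Shang (2015) studied penalized fits with diverging $p$. For sparse coefficients and $p>n$, see Müller and van de Geer (2015) and Yu, Levine and Cheng (2019), whose rates for the nonparametric part include the parametric rate as an additional term.

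The closest work is Wahl (2014). His general theory for series estimators, applied to a linear nuisance part with leverage of order $p$, gives the univariate rate when $p$ is at most a small multiple of $n/\log n$. The bound has an exponential remainder with an unspecified constant in the exponent. A similar condition ensures stability of least squares in Cohen, Davenport and Leviatan (2013). Coupon collecting is known to force a logarithm in covariance estimation (Rudelson, 1999). These results do not locate the threshold for estimating a nonparametric component, or give the risk near it.

Our results are for a fixed number of components and leverage at most $R=O(p)$. They add the following:

(i) the estimator of DCL attains the optimal rates whenever $n/R-\log p\to\infty$, and for every $p=o(n)$ under their sample eigenvalue condition;

(ii) for $R=\kappa p$ with $\kappa>1$, the first condition in (i) cannot be weakened for any estimator, and the minimax risk is determined up to constants for every $p$;

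(iii) for the same $R$, the limiting minimax probability of failure in the critical window is found exactly.

The main tool is an identity showing that coupon collecting is the extreme case among isotropic designs of bounded norm. It combines the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009) with the rank-one calculus of expected characteristic polynomials (Marcus, Spielman and Srivastava, 2015).

Section 2 states the results and Section 3 discusses their scope. Conditions and proofs are in the Appendix.

## 2 Method

We observe $n$ independent copies $(t_i,x_i,y_i)$ of $(T,x,y)\in[0,1]^q\times\mathbb R^p\times\mathbb R$, where
$$y=x'\beta_0+\sum_{k=1}^q f_{0k}(T_k)+\epsilon . \tag{2.1}$$
The integers $q,m\ge1$ are fixed, while $p$ may depend on $n$. Let $\mathcal G$ be the space of $g=(g_1,\dots,g_q)$ with each $g_k$ in the Sobolev space of order $m$ and $Eg_k(T_k)=0$. Write
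$$g(T)=\sum_kg_k(T_k),\qquad \|g\|_2^2=Eg(T)^2,\qquad J(g)=\sum_k\int_0^1\{g_k^{(m)}\}^2 ,$$
and likewise $\|g_k\|_2^2=Eg_k(T_k)^2$.

Decompose $x=h(T)+u$, where $h$ is additive and $E(u\mid T_k)=0$ for each $k$. Put $\Sigma=Euu'$ and $|a|_\Sigma^2=a'\Sigma a$. The conditions in the Appendix require bounded error variance, identifiable components, smooth $h$, and
$$u'\Sigma^{-1}u\le R\quad\text{a.s.},\qquad R=O(p).$$
Necessarily $R\ge p$. We set $\alpha=2m/(2m+1)$ and
$$s_n=n/R-\log p .$$

### 2.1 Rates of the Additive Partial Smoothing Spline

The estimator is
$$(\tilde\beta,\tilde f)=\arg\min_{\beta\in\mathbb R^p,\ f\in\mathcal G}\Big\{\frac1n\sum_{i=1}^n\big(y_i-x_i'\beta-f(t_i)\big)^2+\lambda J(f)\Big\}, \tag{2.2}$$
with any choice made when the minimizer is not unique. Given any sequence $M_n\to\infty$, let $\mathcal A_n$ be the event that
$$|\tilde\beta-\beta_0|_\Sigma\le M_n\sqrt{p/n}\qquad\text{and}\qquad\max_k\|\tilde f_k-f_{0k}\|_2\le M_nn^{-m/(2m+1)} .$$

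**PROPOSITION 2.1.** *Suppose that Conditions (C1)–(C4) in the Appendix hold and $\lambda\asymp n^{-\alpha}$.*

*(a) If $s_n\to s\in(-\infty,\infty]$, then $\liminf P(\mathcal A_n)\ge\exp(-e^{-s})$. In particular, if $s_n\to\infty$, then*
$$|\tilde\beta-\beta_0|_\Sigma=O_P(\sqrt{p/n}),\qquad \|\tilde f_k-f_{0k}\|_2=O_P(n^{-m/(2m+1)}). \tag{2.3}$$

*(b) For every $p$ and $k$,*
$$E\big\{1\wedge\|\tilde f_k-f_{0k}\|_2^2\big\}\le C\big\{n^{-\alpha}+(1\wedge pe^{-n/R})\big\}.$$

*(c) The rates (2.3) also hold if $p=o(n)$ and, for some fixed $c_1>0$, $n^{-1}\sum_ix_ix_i'\succeq c_1\Sigma$ with probability tending to one.*

Thus both the factor $p^2$ and the term $\sqrt{p/n}$ disappear from (1.1). The rates (2.3) are the classical optimal ones for each part of the model when the other part is known.

### 2.2 Lower Bounds and the Critical Window

Fix $\kappa>1$. Let $\mathcal P_n$ be the class of models satisfying (C1)–(C4) with fixed constants, $R=\kappa p$, $T$ uniform on $[0,1]^q$, and arbitrary $\beta_0\in\mathbb R^p$. Infima below are over all estimators.

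**PROPOSITION 2.2.** *(a) There is $c>0$ such that, for all large $n$ and every $p$,*
$$\inf_{\hat f_1}\sup_{\mathcal P_n}E\big\{1\wedge\|\hat f_1-f_{01}\|_2^2\big\}\ge c\big\{n^{-\alpha}+(1\wedge pe^{-n/R})\big\}.$$

*(b) If $s_n\to s\in\mathbb R$ and $\eta_n\to0$, then both*
$$\inf_{\hat f_1}\sup_{\mathcal P_n}P\big(\|\hat f_1-f_{01}\|_2>\eta_n\big)\quad\text{and}\quad\inf_{\hat\beta}\sup_{\mathcal P_n}P\big(|\hat\beta-\beta_0|_\Sigma>\eta_n\sqrt p\big)$$
*have lower limit at least $1-\exp(-e^{-s})$.*

*These bounds persist when the design law is known, the errors are normal, $E(x\mid T)=0$, and the coordinates of $x$ and the eigenvalues of $\Sigma$ and $\Sigma^{-1}$ are bounded by a constant depending on $\kappa$.*

Proposition 2.1 applies along every sequence of models, hence uniformly over $\mathcal P_n$. The two propositions give the following.

**COROLLARY 2.3.** *Over $\mathcal P_n$, the minimax risk for a component under truncated squared loss is of order $n^{-\alpha}+(1\wedge pe^{-n/R})$. Uniformly consistent estimation of a component is possible if and only if $s_n\to\infty$. If $s_n\to s\in\mathbb R$ and $n^{-m/(2m+1)}\ll\eta_n\ll1$, then*
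$$\inf_{\hat f_1}\sup_{\mathcal P_n}P\big(\|\hat f_1-f_{01}\|_2>\eta_n\big)\to1-\exp(-e^{-s}).$$
*The spline (2.2) attains all of these bounds.*

The limit is the same at every accuracy between the optimal rate and bare consistency. Also, when $n=\gamma R\log p$ with $\gamma$ fixed, the minimax risk is $n^{-\min\{\alpha,(\gamma-1)_+\}+o(1)}$. The constant in the exponent of $pe^{-n/R}$ therefore determines a polynomial rate.

### 2.3 Miscellaneous Issues

#### 2.3.1 Comparison of conditions

DCL take bounded, centered linear covariates and pairwise independent $T_k$, so that $h=\sum_kE(x\mid T_k)$. Their eigenvalue and smoothness conditions, read as uniform in $n$, imply our design conditions (C2)–(C4). Their lower bound on the sample covariance gives the hypothesis of Proposition 2.1(c). We do not need pairwise independence or sub-exponential errors, and the upper bounds do not require $T$ to have a density.

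#### 2.3.2 Centering

When the marginal laws of $T$ are unknown, one fits an intercept, and the constraint $Eg_k(T_k)=0$ only fixes the additive constants used in measuring the error. The proofs are unchanged if the constants are adjoined to $\mathcal G$.

## 3 Discussion

Under population conditions, the partial smoothing spline keeps its optimal rates up to the dimension at which uniform consistency becomes impossible. Beyond that point, a rare category may be absent from the sample, and the corresponding linear covariate can then coincide on the data with a smooth function of $T$. Proposition 2.1(c) shows that a sample eigenvalue condition excludes this obstruction when $p=o(n)$.

The lower bounds concern the least favorable design and use the freedom of $\beta_0$. A norm or sparsity constraint on $\beta_0$ poses a different problem. We have not treated diverging $q$, the lower bound at $\kappa=1$, or the variable selection step of DCL.

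## Appendix

The constants $c,C$ depend only on $m$, $q$, the law of $T$, and the constants in the conditions and in $\lambda\asymp n^{-\alpha}$. We take $n$ large. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the versions based on sample averages. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Put $K=\lambda^{-1/(2m)}$, so that $K\asymp n\lambda\asymp n^{1/(2m+1)}$.

### A.1 Conditions and Lemmas

(C1) $E(\epsilon\mid x,T)=0$, $E(\epsilon^2\mid x,T)\le\sigma^2$, $f_0\in\mathcal G$ and $J(f_0)\le J_0$, for fixed $\sigma,J_0>0$.

(C2) The law of $T$ does not depend on $n$. The support of each $T_k$ has at least $m$ points, and $\sum_k\|g_k\|_2^2\le C\|g\|_2^2$ on $\mathcal G$.

(C3) $x=h(T)+u$, where the coordinates of $h$ belong to $\mathcal G$, $E(u\mid T_k)=0$ for all $k$, and $\Sigma=Euu'$ is nonsingular. Moreover, $\|a'h\|_2^2+J(a'h)\le C|a|_\Sigma^2$ for all $a\in\mathbb R^p$.

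(C4) $u'\Sigma^{-1}u\le R$ almost surely, and $R\le Cp$.

Since (2.2) is equivariant under nonsingular linear maps of $x$, we take $\Sigma=I$ until Section A.3.

For $\bar R\ge D$, define
$$\mathfrak c_n(D,\bar R)=\sum_{j=0}^D(-1)^j\binom Dj(1-j/\bar R)^n .$$
This is the probability that $n$ draws collect each of $D$ coupons of probability $1/\bar R$. Its $j$th term is at most $(De^{-n/\bar R})^j/j!$ in absolute value. Dominated convergence gives the classical limit (Erdős and Rényi, 1961)
$$\mathfrak c_n(D,\bar R)\to\exp(-e^{-s})\quad\text{if }D\to\infty,\quad n/\bar R^2\to0,\quad De^{-n/\bar R}\to e^{-s}. \tag{A.1}$$

**LEMMA A.1.** *Let $z_1,\dots,z_n\in\mathbb R^D$ be i.i.d. with $|z_i|^2\le\bar R$, and let $A=\sum_iz_iz_i'$. If $Ez_1z_1'\preceq I$, then*
$$P(\|A\|\ge3n)\le De^{-n/\bar R}. \tag{A.2}$$
*Suppose that $Ez_1z_1'=I$, and let $N$ count the eigenvalues of $A$ that are at most $n/10$. Then*
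$$EN\le De^{-2n/(3\bar R)}. \tag{A.3}$$
*In this case there is also a matrix $B$, depending only on the $z_i$, such that*
$$|(I-B)w|^2\le w'Aw/\bar R\ \text{ for all }w,\qquad EBB'=(1-1/\bar R)^nI. \tag{A.4}$$
*Moreover, for $\eta\in(0,1)$,*
$$P\{\lambda_{\min}(A)<\bar R/4\}\le4De^{-n/\bar R},\qquad P\{\lambda_{\min}(A)\ge\eta^2\bar R/4\}\ge\mathfrak c_n(D,\bar R)-\eta. \tag{A.5}$$

*Proof.* Lemmas 3.4 and 5.8 of Tropp (2012) give, for real $\theta$,
$$E\operatorname{tr}\exp(\theta A/\bar R)\le\operatorname{tr}\exp\{(e^\theta-1)\,n\,Ez_1z_1'/\bar R\}.$$
Taking $\theta=1$ gives (A.2), and taking $\theta=-\log10$ gives (A.3).

Write $(I-z_iz_i'/\bar R)^{1/2}=I-\gamma_iz_iz_i'$, where $0<\gamma_i\le1/\bar R$. Define
$$B_0=I,\qquad B_i=B_{i-1}(I-\gamma_iz_iz_i'),\qquad W_i=B_iB_i',\qquad B=B_n.$$
With $v_i=B_{i-1}z_i$, we have
$$W_i=W_{i-1}-v_iv_i'/\bar R,\qquad E(v_iv_i'\mid z_1,\dots,z_{i-1})=W_{i-1}. \tag{A.6}$$
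Hence $EW_n=(1-1/\bar R)^nI$ and $\sum_iv_iv_i'=\bar R(I-W_n)\preceq\bar RI$. Since $(I-B)w=\sum_i\gamma_i(z_i'w)v_i$,
$$|(I-B)w|^2\le\bar R\sum_i\gamma_i^2(z_i'w)^2\le w'Aw/\bar R .$$
This proves (A.4) and shows that $\lambda_{\min}(A)\ge\bar R(1-\|B\|)^2$. The first part of (A.5) follows from $P(\|B\|>1/2)\le4E\operatorname{tr}W_n$.

Let $e_j(W)$ be the sum of the principal $j\times j$ minors of $W$. Determinants are affine along rank-one directions, so
$$e_j(W-vv')=e_j(W)-\langle\nabla e_j(W),vv'\rangle_F .$$
By homogeneity, $\langle\nabla e_j(W),W\rangle_F=je_j(W)$. Thus (A.6) yields $Ee_j(W_i)=(1-j/\bar R)Ee_j(W_{i-1})$, and therefore
$$E\det(I-W_n)=\sum_j(-1)^jEe_j(W_n)=\mathfrak c_n(D,\bar R).$$
The determinant lies in $[0,1]$, so it exceeds $\eta$ with probability at least $\mathfrak c_n(D,\bar R)-\eta$. Finally, $\det(I-W_n)\le1-\|B\|^2\le2(1-\|B\|)$, which gives the second part of (A.5). □

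We next introduce a basis. By (C2), $(\|g\|_2^2+J(g))^{1/2}$ is equivalent to the product Sobolev norm on $\mathcal G$. In particular,
$$\sup_tg_k(t)^2+\int_0^1(g_k')^2\le C\{\|g\|_2^2+J(g)\}. \tag{A.7}$$
The form $\langle\cdot,\cdot\rangle$ is compact for this norm. Its positive eigenvalues $(1+\rho_j)^{-1}$, with $0\le\rho_1\le\rho_2\le\cdots$, have $\|\cdot\|_2$-orthonormal eigenfunctions $\phi_j$ satisfying $J(\phi_j,g)=\rho_j\langle\phi_j,g\rangle$. Elements of its kernel vanish on the support of $T$.

Let $V$ be the span of the $\phi_j$ with $\lambda\rho_j\le1$, and let $\phi$ be the vector of these functions. Let $V^\perp$ be its orthogonal complement for the above norm. The two spaces are orthogonal for both $\langle\cdot,\cdot\rangle$ and $J$. We have $\lambda J(g)\le\|g\|_2^2$ on $V$, and the reverse inequality on $V^\perp$. Put $\psi=\big((1+\lambda\rho_j)^{-1/2}\phi_j\big)_{j\ge1}$.

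**LEMMA A.2.** *We have $(1+\rho_j)^{-1}\le Cj^{-2m}$, $\dim V\le CK$ and $E|\psi(T)|^2\le CK$. Also,*
$$\sup_t\{|\phi(t)|^2+|\psi(t)|^2\}\le C/\lambda,\qquad E|\phi(T)|^4\le Cn/\sqrt K .$$
*With probability at least $1-C/n$, the following event $\mathcal E$ occurs:*
$$\|g\|_n^2\le8\{\|g\|_2^2+\lambda J(g)\}\quad\text{for all }g\in\mathcal G .$$

*Proof.* For each $k$, choose at most $2j+2$ knots, including $0$ and $1$, so that the open intervals between them have length and $T_k$-probability at most $1/j$. Suppose that $g_k$ and its first $m-1$ derivatives vanish at the knots. On each interval $I$, Taylor's formula gives $g_k^2\le j^{1-2m}\int_I\{g_k^{(m)}\}^2$. Thus $\|g\|_2^2\le qj^{-2m}J(g)$ on a subspace of codimension at most $Cj$. The min–max principle gives the eigenvalue bound, and the next two bounds follow from it. The supremum bound follows from (A.7).

For the fourth moment, note that $|\phi(t)|^2=\sup\{g(t)^2:g\in V,\ \|g\|_2=1\}$. For such $g$ we have $\|g_k\|_2^2\le C$ and $\int(g_k')^2\le C/\lambda$. Divide $[0,1]$ into $\lceil\sqrt K\rceil$ equal intervals, and let $P_k(t)$ be the $T_k$-probability of the interval containing $t$. Comparing $g_k(t_k)$ with its conditional mean on that interval gives
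$$|\phi(t)|^2\le C\sum_k\frac1{P_k(t_k)}+\frac{C}{\lambda\sqrt K}.$$
Multiply by $|\phi(t)|^2$ and take expectations. In the first term use $|\phi|^2\le C/\lambda$ and $E\{1/P_k(T_k)\}\le\lceil\sqrt K\rceil$. In the second use $E|\phi|^2\le CK$. This gives $E|\phi|^4\le C\sqrt K/\lambda\le Cn/\sqrt K$.

Finally, apply (A.2) to the first $n^2$ coordinates of $\psi$. Their sample second-moment matrix has norm at most $3$, except with probability $n^2e^{-cn\lambda}$. For the remaining coordinates, the expected trace is at most $C\lambda^{-1}n^{-2}\le C/n$, so the norm is at most $1$ except with probability $C/n$. Since $(\sqrt3+1)^2\le8$, the claim follows. □

**LEMMA A.3.** *Write $\varphi_i=\phi(t_i)$, and let the sums below range over the whole sample or a fixed half of it, of size $n'$. Then*
$$\Big\|\frac1{n'}\sum\varphi_i\varphi_i'-I\Big\|^2=O_P(K^{-1/2}),\qquad\Big\|\frac1{n'}\sum\varphi_iu_i'\Big\|^2=O_P\Big(\frac Rn+\sqrt{\frac Rn}\,K^{-1/4}\Big).$$

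*Proof.* In the first bound, the expected squared Frobenius norm is at most $E|\phi|^4/n'$. For the second, expand
$$\Big(\sum\varphi_iu_i'\Big)\Big(\sum\varphi_iu_i'\Big)'=\sum_i|u_i|^2\varphi_i\varphi_i'+\sum_{i\ne j}(u_i'u_j)\varphi_i\varphi_j'.$$
The first sum has norm $O_P(nR)$. Since $E\varphi_1u_1'=0$, terms of the second sum that belong to different unordered pairs are orthogonal. Its expected squared Frobenius norm is therefore at most
$$2n^2E\{(u_1'u_2)^2|\varphi_1|^2|\varphi_2|^2\}\le2n^2E\{|u_1|^2|\varphi_1|^4\}\le Cn^3R/\sqrt K .\qquad\square$$

From now on, let
$$z_i=(u_i',\varphi_i')',\qquad D=p+\dim V,\qquad\bar R=R+C/\lambda,\qquad A=\sum_iz_iz_i' .$$
Then $Ez_iz_i'=I$ and $|z_i|^2\le\bar R$. Define $H=E\phi(T)h(T)'$ and $L=(-H,\ I)$. By (C3), the $j$th row of $H$ has squared norm at most $C/(1+\rho_j)$, so $\|H\|_F\le C$.

Set $\zeta=1\wedge\{\lambda_{\min}(A)/n\}$. Let $\omega$ be the largest number in $[0,1]$ such that
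$$\omega|Lw|^2\le w'Aw/n\quad\text{for all }w .$$
Then $\omega\ge c\zeta$. Lastly, put $\Gamma=\|n^{-1}\sum_iu_i\psi(t_i)'\|_F$, so that $E\Gamma^2\le CRK/n$. Write $E_*$ for expectation given the covariates.

**LEMMA A.4.** *There is $C_0$ such that, on $\mathcal E\cap\{\zeta\ge C_0\lambda\}$, the solution of (2.2) is unique and*
$$E_*\|\tilde f-f_0\|_2^2\le\frac{C\lambda}{\omega},\qquad E_*|\tilde\beta-\beta_0|^2\le C\sum_{l\le p}(A^{-1})_{ll}+\frac{C\lambda(\Gamma^2+\lambda)}{\zeta^{3}} .$$

*Proof.* Consider the quadratic form $Q(a,g)=\|x'a+g\|_n^2+\lambda J(g)$. Put $\bar g=g+a'h$, so that $x'a+g=u'a+\bar g$. Write $\bar g=b'\phi+g_\perp$ with $g_\perp\in V^\perp$, and let $w=(a',b')'$. By (C3) and $\mathcal E$,
$$\lambda J(\bar g)\le2Q+C\lambda|a|^2,\qquad\|g_\perp\|_n^2\le16\lambda J(\bar g).$$
Hence $w'Aw/n=\|u'a+b'\phi\|_n^2\le CQ+C\lambda|a|^2$. Since $|a|^2\le w'Aw/(n\zeta)$, the last term can be absorbed when $C_0$ is large. The projection of $g$ on $V$ has coordinates $b-Ha=Lw$, and its projection on $V^\perp$ has squared $\|\cdot\|_2$-norm at most $\lambda J(g)$. We conclude that
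$$w'Aw/n\le CQ,\qquad\|\bar g\|_2^2+\lambda J(\bar g)\le CQ/\zeta,\qquad\|g\|_2^2\le CQ/\omega. \tag{A.8}$$
Thus $Q$ is coercive and the solution is unique.

The error $(\tilde\beta-\beta_0,\tilde f-f_0)$ is the sum of a bias part and a noise part. Their $Q$-inner products with an arbitrary $(a^*,g^*)$ are, respectively,
$$-\lambda J(f_0,g^*)\qquad\text{and}\qquad\langle\epsilon,x'a^*+g^*\rangle_n .$$

*Noise part.* Let $\ell$ be a continuous linear functional with $Q$-representer $(a^*,g^*)$. Its value at the noise part has conditional second moment at most
$$\frac{\sigma^2}n\|x'a^*+g^*\|_n^2\le\frac{\sigma^2}n\sup\frac{\ell^2}Q .$$
For $\ell=a_l$, (A.8) bounds this by $C(A^{-1})_{ll}$. For $\ell=\langle g,\phi_j\rangle$, the bound is $C/(n\omega)$ when $\phi_j\in V$, and $C/(n\lambda\rho_j)$ otherwise. By Lemma A.2, the sum over $j$ is at most $CK/(n\omega)\le C\lambda/\omega$.

*Bias part.* Denote it by $(a,g)$. Testing against $(a,g)$ itself gives $Q(a,g)\le\lambda J_0$. Hence $J(g)\le J_0$ and, by (A.8), $\|g\|_2^2\le C\lambda/\omega$. Testing against $(a,-a'h)$ gives
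$$\|u'a\|_n^2=-\langle u'a,\bar g\rangle_n+\lambda J(f_0+g,\,a'h).$$
Therefore
$$\zeta|a|^2\le|a|\,\Gamma\,\{\|\bar g\|_2^2+\lambda J(\bar g)\}^{1/2}+C\lambda|a| ,$$
and (A.8) yields $|a|^2\le C\zeta^{-3}\lambda(\Gamma^2+\lambda)$. □

Near the threshold, $\zeta$ can tend to zero. The next lemma shows that $\omega$ does not.

**LEMMA A.5.** *Suppose that $\bar R\ge n/(3\log n)$ and $De^{-n/\bar R}=O(1)$. There are variables $Y_n=O_P(1)$ such that $1/\omega\le Y_n$ on the event $\{\zeta\ge(12\log^3n)^{-1}\}$.*

*Proof.* Here $D\asymp R\asymp\bar R\asymp n/\log n$. Split the sample into halves of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$. Let $B$ be the matrix in (A.4) for the first half. Let $A_2$ be the sum of $z_iz_i'$ over the second half, and put $\Delta=L(I-A_2/n_2)$. Then
$$Lw=LA_2w/n_2+\Delta(I-B)w+\Delta Bw. \tag{A.9}$$

The first term has squared norm at most $\|LA_2L'/n_2\|\,w'Aw/n_2$. We have $\|LA_2L'/n_2\|=O_P(1)$, by Lemma A.3 and $E|Hu|^2\le C$.

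For the second term, note that $E\|(H,0)(I-A_2/n_2)\|_F^2\le C\bar R/n$. Since $K^{-1/2}=o(\bar R/n)$, Lemma A.3 also gives $\|(0,I)(I-A_2/n_2)\|^2=O_P(\bar R/n)$. Hence $\|\Delta\|^2=O_P(\bar R/n)$. By (A.4),
$$|\Delta(I-B)w|^2\le\|\Delta\|^2w'Aw/\bar R=O_P(1)\,w'Aw/n .$$

For the third term, $B$ and $\Delta$ are independent, and $E\|\Delta\|_F^2\le\bar R\|L\|_F^2/n_2\le CK$. Therefore
$$E\|\Delta B\|_F^2\le CKe^{-n/(2\bar R)}\le CKD^{-1/2}\le Cn^{-1/6}\sqrt{\log n}.$$
On the stated event, $|w|^2\le12\log^3n\cdot w'Aw/n$. So this term has squared norm $o_P(1)\,w'Aw/n$. None of the stochastic factors depends on $w$, and (A.9) gives the result. □

### A.2 Proof of Proposition 2.1

By (C2), it suffices to bound $\|\tilde f-f_0\|_2$ in place of the componentwise errors. Since $K\lambda\le Cn^{-1/3}$ and $\lambda^2\le Cn^{-4/3}$,
$$\lambda(\Gamma^2+\lambda)=O_P(n^{-1/3}p/n). \tag{A.10}$$
Also, $\sum_{l\le p}(A^{-1})_{ll}\le p/(n\zeta)$. By Lemma A.4, the rates (2.3) therefore hold whenever $\zeta$ is bounded away from zero with probability tending to one.

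For (a) and (b) we distinguish two cases, passing to subsequences in (a) if necessary.

*Case I: $n/\bar R\ge3\log n$.* Here $D\le\bar R\le n$, so (A.3) gives $P(\zeta\le1/10)\le1/n$. Thus (2.3) holds. By Lemmas A.2 and A.4, the truncated risk is at most $C(\lambda+1/n)$. This proves (a) and (b) in this case.

*Case II: $n/\bar R<3\log n$.* Since $\bar R-R=O(n^\alpha)$ and $D-p=O(K)$,
$$p\asymp\bar R>\frac n{3\log n},\qquad\frac Dp\to1,\qquad\frac nR-\frac n{\bar R}\to0 .$$
Hence $De^{-n/\bar R}=\{1+o(1)\}e^{-s_n}$.

We first prove (a). Let $\mathcal Z=\{\zeta\ge(12\log^3n)^{-1}\}$. If $s=\infty$, the first part of (A.5) gives $P(\mathcal Z)\to1$. If $s$ is finite, the second part with $\eta=1/\log n$, together with (A.1), gives $\liminf P(\mathcal Z)\ge\exp(-e^{-s})$.

On $\mathcal E\cap\mathcal Z$, Lemmas A.4 and A.5 give $E_*\|\tilde f-f_0\|_2^2\le CY_n\lambda$. By (A.3), $EN\le Cp^{1/3}$. So, on $\mathcal Z$,
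$$\operatorname{tr}A^{-1}\le\frac{10D}n+\frac N{n\zeta}=O_P(p/n).$$
By (A.10), the remaining term in the bound for $\tilde\beta$ is $o_P(p/n)$ on $\mathcal Z$. The conditional Markov inequality now gives $P(\mathcal A_n^c\cap\mathcal Z)\to0$, which proves (a).

For (b), we may assume $pe^{-n/R}<1$. By (A.5), $P\{\zeta<\bar R/(4n)\}\le Cpe^{-n/R}$. Outside this event, $1/\omega\le C/\zeta\le C\log n$. The truncated risk is therefore at most
$$C\big\{\lambda+\lambda\log n\cdot P(\zeta\le1/10)+pe^{-n/R}+1/n\big\}.$$
If $pe^{-n/R}\ge\lambda\log n$, the second term is bounded by the third. Otherwise, (A.3), $p\le n$ and $\alpha\ge2/3$ give
$$P(\zeta\le1/10)\le Cp^{1/3}(\lambda\log n)^{2/3}\le Cn^{-1/9}\log n ,$$
and the second term is $o(\lambda)$. This proves (b).

It remains to prove (c). Fix an integer $j_0$. Let $S\subset\mathbb R^p$ be the span of the vectors $E\phi_j(T)h(T)$, $j\le j_0$, and let $\Pi$ be the projection on $S$. For $a\perp S$, (C3) and Lemma A.2 give $\|a'h\|_2^2\le Cj_0^{-2m}|a|^2$. With $j_0$ large enough, it follows that on $\mathcal E$ we have $\|a'h\|_n\le\sqrt{c_1}\,|a|/2$ for all such $a$. By the hypothesis of (c), with probability tending to one,
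$$\|u'a\|_n\ge\sqrt{c_1}\,|a|/2\quad\text{for all }a\perp S .$$
Let $\hat\Sigma=n^{-1}\sum_iu_iu_i'$. Then $E\|(\hat\Sigma-I)\Pi\|_F^2\le j_0R/n\to0$. Decomposing a general $a$ along $S$ and $S^\perp$ gives
$$\lambda_{\min}(\hat\Sigma)\ge\min(1,c_1/4)-o_P(1).$$
By Lemma A.3, the off-diagonal block of $A/n$ is $o_P(1)$ and its other diagonal block is $I+o_P(1)$. Thus $\zeta$ is bounded away from zero with probability tending to one, and (2.3) follows. □

### A.3 Proof of Proposition 2.2

Take $\epsilon\sim N(0,\sigma^2)$, independent of the covariates, and $f_{0k}=0$ for $k\ge2$.

If $x$ consists of independent random signs, independent of $T$, and $\beta_0=0$, the problem is univariate regression. There, for some $c>0$, every estimator has $L_2$ error at least $cn^{-m/(2m+1)}$ with probability at least $c$ at some point of the Sobolev ball (Stone, 1982; Tsybakov, 2009, Section 2.6, with bumps of mean zero). This gives the term $n^{-\alpha}$ in (a). If $n>p^2$, then $pe^{-n/R}\le\sqrt n\,e^{-\sqrt n/\kappa}=o(n^{-\alpha})$. We may therefore assume $n\le p^2$, which also holds eventually in (b).

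*The design.* Fix $\varrho\in(1/\kappa,1)$. Smoothing the function $\operatorname{sgn}(t-1/2)$ gives $\chi\in C^\infty[0,1]$ with
$$\int\chi=0,\qquad\int|\chi|=1,\qquad\sup|\chi|<\varrho\kappa .$$
Put
$$\tau=\frac1R\Big\{1+\frac1{(1-\varrho)p}\Big\}.$$
For large $p$ we have $p\tau\sup|\chi|\le\varrho$. Given $T$, draw $G\in\{0,1,\dots,p\}$ with $P(G=j\mid T)=\tau|\chi(T_1)|$ for $j\ge1$. Define
$$x_j=\tau^{-1/2}\big\{\operatorname{sgn}\chi(T_1)\,1(G=j)-\tau\chi(T_1)\big\},\qquad j=1,\dots,p .$$
Then $E(x\mid T)=0$ and $\Sigma=I-\tau\|\chi\|_2^2\,\mathbf 1\mathbf 1'$. Since $\|\chi\|_2^2\le\sup|\chi|$, the eigenvalue of $\Sigma$ along $\mathbf 1$ lies in $[1-\varrho,1]$, and the others equal $1$.

The component of $x$ orthogonal to $\mathbf 1$ has squared norm at most $1/\tau$. The component along $\mathbf 1$ has squared norm
$$\frac{\{1(G\ge1)-p\tau|\chi(T_1)|\}^2}{p\tau}\le\frac1{p\tau}.$$
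Hence $x'\Sigma^{-1}x\le R$, and (C2)–(C4) hold.

To obtain bounded coordinates, multiply $x$ by the orthogonal Hartley matrix, whose entries are at most $\sqrt{2/p}$ in absolute value. The new coordinates are bounded by $\sqrt{2\kappa}+\kappa$. This rotation does not change the estimation problem, so we keep the original coordinates.

*Missing categories.* Let $Z$ count the $j\ge1$ that do not occur among $G_1,\dots,G_n$, and let $\mathcal M=\{Z\ge1\}$. Put $\mu=EZ=p(1-\tau)^n$. Since $EZ(Z-1)\le\mu^2$, the second moment inequality gives $P(\mathcal M)\ge\mu/(1+\mu)$. Also, $(1-\tau)^n\ge\exp(-n\tau-n\tau^2)$ and $n\tau+n\tau^2=n/R+O(n/p^2)$. Therefore
$$P(\mathcal M)\ge c\,(1\wedge pe^{-n/R}). \tag{A.11}$$
Moreover, $P(\mathcal M)=1-\mathfrak c_n(p,1/\tau)$. Under the hypothesis of (b), (A.1) gives
$$P(\mathcal M)\to1-\exp(-e^{-s}). \tag{A.12}$$

*Confounding.* Let $a_0=\{J_0/J(\chi)\}^{1/2}$. Consider the prior under which $f_{01}=a\chi$, with $a$ uniform on $[-a_0,a_0]$, and independently $\beta_0\sim N(0,b^2I)$.

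Condition on covariates and categories for which $\mathcal M$ occurs, and let $j$ be the first missing category. Then
$$x_{ij}=-\sqrt\tau\,\chi(t_{i1})\quad\text{for every }i .$$
Let $\delta_j$ be the $j$th unit vector. Our prior is within total variation distance $a_0/(b\sqrt\tau)$ of the prior under which
$$\beta_0=\beta^*+a\tau^{-1/2}\delta_j,\qquad\beta^*\sim N(0,b^2I)\text{ independent of }a .$$
Under this second prior, $y_i=x_i'\beta^*+\epsilon_i$, so $a$ is independent of the responses and $\beta^*$.

Given these, the values of $a$ with $\|\hat f_1-a\chi\|_2\le\eta$ lie in an interval of length at most $2\eta/\|\chi\|_2$. The values with $|\hat\beta-\beta_0|_\Sigma\le\eta\sqrt p$ lie in an interval of length at most $2\eta\{p\tau/(1-\varrho)\}^{1/2}$. Average over the design and let $b\to\infty$ with $n$ fixed. For any estimators and any $\eta>0$, we obtain
$$\sup_{\mathcal P_n}P(\|\hat f_1-f_{01}\|_2>\eta)\ge(1-C\eta)P(\mathcal M),$$
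$$\sup_{\mathcal P_n}P(|\hat\beta-\beta_0|_\Sigma>\eta\sqrt p)\ge(1-C\eta)P(\mathcal M),$$
where $C$ may depend on $\kappa$. A small fixed $\eta$ and (A.11) complete the proof of (a). Taking $\eta=\eta_n$ and using (A.12) proves (b). □
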